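# Limits of Information Relaxation Bounds for a Multiclass Queue in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Haugh (2017) bound the optimal discounted cost of a multiclass queue by solving Lagrangian relaxations over groups of classes and using the results as penalties in information relaxations. We determine how far these bounds can be improved in heavy traffic. We assume a fixed number $I\ge 3$ of classes, limiting service rates that are not all equal, and buffers that are large on the diffusion scale. The analysis covers perfect information relaxations with any state transition function and any stationary generating function for the penalty, as well as the uncontrolled and partially controlled formulations of Brown and Haugh with subsolution penalties. We show that unless the bound diverges to $-\infty$, the generating function must converge, along subsequences and up to a constant, to a subsolution of the Brownian workload problem. It follows that if every $k$ classes share a group but some $k+1$ do not, the limiting bound is at most that of the best polynomial workload subsolution of degree $k$. With sufficiently large buffers, this value is attained without any information relaxation. For quadratic costs, every partition into two or more groups certifies less than half of the optimal cost in the limit. For some convex costs, even the family of all groups of $I-1$ classes certifies a vanishing fraction.

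*Keywords:* information relaxations, Lagrangian relaxations, approximate linear programming, multiclass queues, heavy traffic.

## 1. Introduction

A lower bound on the optimal cost of a dynamic program (DP) can show that a heuristic policy needs no further work. When the bound is far from the cost of the heuristic, the analyst has a harder question to answer. The policy may be poor, the bound may be badly tuned, or the whole family of bounds may be too weak. It is therefore useful to know the best value that a family of bounds can deliver.

In this paper, we find this value, in the heavy traffic limit, for the bounds that Brown and Haugh (2017; hereafter BH) develop for a multiclass queue. BH divide the classes into groups and solve a Lagrangian relaxation that decouples across groups. This gives a *subsolution*, that is, a function satisfying the Bellman equation as an inequality. They then use this function to generate the penalty in an information relaxation, and they prove that the bound can only improve. Several choices remain open, including the groups, the penalty, the state transition function and the distribution of the horizon. BH point to better groupings, and to joint optimization of the reformulation and the penalty, as possible sources of further gains.

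Our first result is a rigidity property of penalties. In heavy traffic, a server who sees one period ahead can exploit almost any error in the function that generates the penalty. We show that the bounds stay bounded below only if this function, after a shift by a constant, is asymptotically a subsolution that depends on the state only through the workload. The limiting bound is then no better than the one this subsolution already gives. In particular, strong duality has a converse: an asymptotically tight bound requires an asymptotically ideal generating function.

Our second result applies this property to sums of functions of groups of classes, where the groups may overlap. Only one feature of the groups matters, namely the largest $k$ such that every $k$ classes appear together in some group. The limit of the best bound is at most the value $\Gamma_k$ of an optimization problem over univariate polynomials of degree $k$. If the buffers are long relative to the effective horizon, the limit equals $\Gamma_k$, and subsolutions alone attain it. Thus one pair of classes that never share a group removes the whole asymptotic benefit of grouping.

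Finally, we evaluate $\Gamma_k$ in examples. With the quadratic costs used by BH, disjoint groups give less than half of the optimal cost, while the family of all pairs gives more than half. At load one the two fractions are zero and one. With linear costs at load one, the relative gap is positive for every $k$ and is of order $\sqrt k\,3^{-k}$. With suitable convex costs, $\Gamma_{I-1}$ is zero although the optimal cost is not.

These results are asymptotic and require Assumption 2.1 below. The experiments in BH use an overloaded system with small buffers, which is a different regime, and our results do not conflict with the small gaps reported there.

### 1.1. Literature Review and Outline

Information relaxation duality for general DPs is due to Rogers (2007) and Brown, Smith, and Sun (2010); see Brown and Smith (2022) for a survey. The closest earlier results on the quality of these bounds are positive ones. Desai, Farias, and Moallemi (2011) show that optimized penalties do at least as well as the approximate linear program of de Farias and Van Roy (2003) with the same basis. BH prove improvement over subsolutions for all reformulations. Ye, Zhu, and Zhou (2014) give a weakly coupled DP in which the Lagrangian bound is arbitrarily loose but the information relaxation built from it is exact. Balseiro and Brown (2019) prove asymptotic tightness for simple penalties in several applications. Chen, Ma, Liu, and Yu (2020) observe that dual bounds are themselves subsolutions. Our Lemma 2.1 adapts that observation and adds a lower bound on the slack of the subsolution.

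Adelman and Mersereau (2008) and Brown and Zhang (2023) compare Lagrangian and separable linear programming bounds. Bertsimas and Niño-Mora (2000) introduce a hierarchy of relaxations based on $k$-tuples of projects, and Guha, Munagala, and Shi (2010) give restless bandits for which the first level has a large gap. For queues, bounds from quadratic test functions go back to Bertsimas, Paschalidis, and Tsitsiklis (1994) and Kumar and Kumar (1994), and Schwerer (2001) uses polynomial test functions for reflected Brownian motion. In our problem the polynomial form is a conclusion, since the functions of each group are unrestricted. We know of no earlier result that identifies the limit of the best bound over such a class of penalties.

The reduction of heavy traffic control to workload is classical (van Mieghem 1995, Harrison and Van Mieghem 1997, Meyn 2003), and we claim no novelty for the limit of the optimal cost. Our proofs also borrow relaxed limits (Barles and Perthame 1988), perturbed test functions (Evans 1989), and the compactness argument for subharmonic functions (Hörmander 1990, §4.1).

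Section 2 describes the model and the bounds. Section 3 presents the rigidity theorem, Section 4 applies it to groups, and Section 5 gives the examples. Section 6 concludes. Longer proofs are in Appendix A.

## 2. Problem Formulation and Basic Inequalities

### 2.1. The Multiclass Queue

We use the uniformized model of BH (§5.1). There are $I$ classes, and the state $x$ lists the queue lengths $x_i\in\{0,\dots,B_i\}$. The server selects a nonempty class and idles only when $x=0$. At most one event occurs in a period. A class $j$ customer arrives with probability $\lambda_j$ and is lost if $x_j=B_j$. If class $a$ is in service, one of its customers departs with probability $\nu_a$. The rates satisfy $\sum_i(\lambda_i+\nu_i)=1$, and the system starts empty.

We write $p(y|x,a)$ for the transition probabilities, $P_av(x)=\sum_y p(y|x,a)v(y)$, $c(x)$ for the cost per period, $\delta$ for the discount factor, and $v^\star$ for the optimal value function. The *slack* of a function $v$ is
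$$g_v(x,a)=c(x)+\delta P_av(x)-v(x).$$
We call $v$ a subsolution if $g_v\ge0$. Every subsolution satisfies $v\le v^\star$.

We study a sequence of these systems indexed by $n$. From now on, $\lambda_i$ and $\nu_i$ denote limiting rates. The following assumption is in force throughout.

**Assumption 2.1.** *The number of classes $I\ge3$ is fixed, and:*

*(a) $\lambda_i^n\to\lambda_i>0$ and $\nu_i^n\to\nu_i>0$, and the $\nu_i$ are not all equal.*

*(b) The load $\rho^n=\sum_i\lambda_i^n/\nu_i^n$ satisfies $n(\rho^n-1)\to\theta\in\mathbb R$, and $\delta=n^2/(1+n^2)$.*

*(c) The buffers are finite, and $B_i^n/n\to\infty$.*

*(d) $c(x)=(1-\delta)C^n(x/n)$, where $C^n$ converges locally uniformly to a continuous function $C\ge0$. Moreover, $C^n\ge C$, and all $C^n$ are bounded by one polynomial.*

For example, the costs $\sum_i(c_{1i}x_i+c_{2i}x_i^2)$ of BH, multiplied by $(1-\delta)/n^2$, satisfy (d) with $C(z)=\sum_ic_{2i}z_i^2$. We say that the buffers are *long* if $B_i^n/n^2\to\infty$ for all $i$. We need this stronger condition only to show that polynomials attain our upper bounds.

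### 2.2. Information Relaxation Bounds

In the framework of BH, states are simulated with transition probabilities $q_t(y|x,a)$ until an almost surely finite absorption time $\tau\ge1$. For $t<\tau$, the likelihood ratio is
$$\Phi_t=\prod_{s<t}\frac{\delta\, p(x_{s+1}|x_s,a_s)}{q_s(x_{s+1}|x_s,a_s)}.$$
After telescoping the penalty terms, the lower bound of BH (Thm. 4.1) with generating function $v$ becomes
$$v(0)+\inf\ \mathbb E\Big[\sum_{t<\tau}\Phi_t\,g_v(x_t,a_t)\Big],\tag{1}$$
where the infimum is over policies that may use the relaxed information. We call (1) a *relaxation bound* if it is of one of the following three types.

- **Controlled.** Before absorption, $x_{t+1}=f_t(x_t,a_t,\omega_{t+1})$. The $\omega_t$ are IID, and the $f_t$ are any functions that reproduce $p$. The time $\tau$ is independent of the $\omega_t$ and has any distribution, so $\Phi_t=\delta^t/\mathbb P(\tau>t)$. Information is perfect. If $\tau$ is unbounded, $v$ is arbitrary. Otherwise $v$ is a subsolution, as BH require.
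- **Uncontrolled.** The $q_t$ are arbitrary but do not depend on the action, and the simulated path is unaffected by actions. Information is perfect, and $v$ is a subsolution.
- **Partially controlled.** As in BH (§5.5.1), the departures of some nonempty set of classes are replaced by self-transitions in the simulation. The information relaxation is arbitrary, and $v$ is a subsolution.

Each lower bound that BH compute for the queue is a relaxation bound or is dominated by one. This includes their Lagrangian relaxations of the inner problems (§5.5.2), which are dominated by controlled bounds.

### 2.3. Comparing Relaxation Bounds with Subsolutions

Our first lemma holds for any finite discounted DP. For distributions on $\mathbb R$, we let $d_1$ denote the Wasserstein distance, which is the least value of $\mathbb E|X-X'|$ over all couplings.

**Lemma 2.1 (Dominating Subsolution).** *For every function $v$, there is a subsolution $U$ such that:*

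*(i) Every controlled bound generated by $v$ is at most $U(0)$.*

*(ii) Let $u=U-v$, and let $D(x,a)$ be the distribution of $u(Y)-P_au(x)$ for $Y\sim p(\cdot|x,a)$. For all feasible actions $a,b$ in state $x$,*
$$\delta\, d_1\big(D(x,a),D(x,b)\big)\le2\max\{g_U(x,a),g_U(x,b)\}.$$

*Proof.* Let $u$ solve
$$u(x)=\max\ \mathbb E\Big[\min_a\{g_v(x,a)+\delta u(Y_a)\}\Big],\tag{2}$$
where the maximum is over joint distributions with marginals $Y_a\sim p(\cdot|x,a)$. The right side is a contraction in $u$, so a solution exists. Set $U=v+u$.

Given the functions $f_t$, choose $a_t$ to minimize $g_v(x_t,a)+\delta u(f_t(x_t,a,\omega_{t+1}))$. Then $x_t$ is independent of $\omega_{t+1}$, and (2) gives $\mathbb E[g_v(x_t,a_t)+\delta u(x_{t+1})]\le\mathbb E[u(x_t)]$. Hence $\sum_t\delta^t\,\mathbb E[g_v(x_t,a_t)]\le u(0)$. This policy ignores $\tau$, so its objective in (1) is the same sum restricted to those $t$ with $\mathbb P(\tau>t)>0$. Terms are omitted only when $v$ is a subsolution, in which case they are nonnegative. This proves (i).

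Next fix $x$ and a maximizing joint distribution. Write $s_a=g_U(x,a)$ and $\xi_a=u(Y_a)-P_au(x)$. Then (2) reads $\mathbb E[\min_a\{s_a+\delta\xi_a\}]=0$. Since $\mathbb E[\xi_a]=0$, every $s_a$ is nonnegative, so $U$ is a subsolution. Keeping only $a$ and $b$ in the minimum gives
$$0\le s_a+s_b-\mathbb E\big|s_a-s_b+\delta(\xi_a-\xi_b)\big|.$$
Thus $\delta\,\mathbb E|\xi_a-\xi_b|\le s_a+s_b+|s_a-s_b|$, which proves (ii). □

Part (ii) drives our results. In the queue, it bounds the increments of $u$ by the slack of $U$, which turns out to be of order $n^{-2}$ on average. The relevant states are only of order $n$ steps apart, so $u$ is nearly constant.

For the other two types of bounds, a direct estimate is available.

**Proposition 2.1 (Uncontrolled and Partially Controlled Bounds).** *There is a constant $K$, depending only on the sequence of systems, such that for large $n$ every uncontrolled or partially controlled bound $L$ generated by a subsolution $v$ satisfies*
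$$L-v(0)\le\frac Kn\,\big(K-v(0)\big).$$

For bounded $v(0)$, the improvement is therefore $O(\sqrt{1-\delta})$.

## 3. Rigidity of Penalties

### 3.1. The Workload Problem

For $z\in\mathbb R_+^I$ and $w\ge0$, define
$$W(z)=\sum_i\frac{z_i}{\nu_i},\qquad h(w)=\min\{C(z):z\ge0,\ W(z)=w\},\qquad\sigma=\sum_i\frac{\lambda_i}{\nu_i^2}.$$
Thus $h(w)$ is the least cost of holding workload $w$. It is continuous and grows at most polynomially. Let
$$\mathcal LF=\sigma F''+\theta F'-F,$$
and let $\gamma>0>-\gamma'$ be the roots of $\sigma r^2+\theta r-1=0$. The function
$$F^\star(w)=\frac1{\sigma(\gamma+\gamma')}\int_0^\infty\Big[\min\{e^{-\gamma'(w-y)},e^{-\gamma(y-w)}\}+\frac{\gamma}{\gamma'}e^{-\gamma'w-\gamma y}\Big]h(y)\,dy\tag{3}$$
solves $\mathcal LF^\star+h=0$ with $F^{\star\prime}(0)=0$. It is the discounted cost of a reflected Brownian motion. We write
$$\Gamma^\star=F^\star(0)=\int_0^\infty\gamma e^{-\gamma w}h(w)\,dw .$$

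We call a continuous function $F:[0,\infty)\to\mathbb R$ a *workload subsolution* if
$$\mathcal LF+h\ge0,\qquad\liminf_{\epsilon\downarrow0}\frac{F(\epsilon)-F(0)}{\epsilon}\ge0,\qquad\limsup_{w\to\infty}e^{-\gamma w}F(w)\le0 .\tag{4}$$
The first inequality is in the sense of distributions on $(0,\infty)$.

### 3.2. Main Results

Let $O=(0,\infty)^I$. We identify a function $v$ on the states of system $n$ with the step function $z\mapsto v(\lfloor nz\rfloor)$. Convergence in $L^1_{\rm loc}(O)$ means convergence in $L^1$ on each compact subset of $O$.

**Theorem 3.1 (Rigidity).** *Under Assumption 2.1, let $L_n$ be a relaxation bound for system $n$, generated by $v_n$. Suppose that $L_n\to L>-\infty$ along a subsequence. Then there are a further subsequence, constants $b_n$, and a workload subsolution $F$ such that*
$$v_n+b_n\to F\circ W\ \text{ in }L^1_{\rm loc}(O)\qquad\text{and}\qquad L\le F(0).$$

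The theorem places no smoothness, growth or scaling conditions on the $v_n$. It therefore applies to generating functions optimized separately for each $n$, together with the state transition function and the horizon.

In the other direction, workload subsolutions yield subsolutions of the queue.

**Proposition 3.1 (Attainability).** *Fix $\epsilon>0$. For all large $n$:*

*(i) There is a subsolution $v_n$ with $v_n(0)\ge\Gamma^\star-\epsilon$.*

*(ii) If the buffers are long and $F$ is a given polynomial workload subsolution of degree at most $k$, there is a subsolution $v_n$ that is a polynomial in $x$ of degree at most $k$ and has $v_n(0)\ge F(0)-\epsilon$.*

**Corollary 3.1 (Converse to Strong Duality).** *We have $v_n^\star(0)\to\Gamma^\star$. If relaxation bounds $L_n$ generated by $v_n$ satisfy $v_n^\star(0)-L_n\to0$, then there are constants $b_n$ such that $v_n+b_n-v_n^\star\to0$ in $L^1_{\rm loc}(O)$.*

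### 3.3. The Role of the Assumptions

Theorem 3.1 can fail if all classes have the same service rate. In that case, a single event can be used to complete service whichever class is selected. The total number of customers is then an M/M/1 queue that is unaffected by actions until it reaches $\min_iB_i^n$. Since $C^n\ge h\circ W$, the usual heavy traffic limit shows that the bound with $v=0$ is asymptotically tight.

Some restriction on the change of measure is also necessary, because the $q_t$ can encode $v^\star$. Fix $n$, let $v\equiv-1$ and $u=v^\star+1$, and simulate $T$ periods with $q(y|x,a)=p(y|x,a)u(y)/P_au(x)$. Since $g_v\ge u-\delta P_au$, every action sequence satisfies
$$\sum_{s<t}\Phi_sg_v(x_s,a_s)\ge u(0)-\Phi_tu(x_t).$$
Also $g_v\ge1-\delta$, so for large $T$ either some $\Phi_t$ is small or the sum in (1) is large. The bound thus tends to $v^\star(0)$. This is zero-variance importance sampling, as in the multiplicative dual for optimal stopping (Chen and Glasserman 2007), and it requires knowing $v^\star$.

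## 4. Penalties Built from Groups of Classes

Let $\mathcal H$ be a family of proper subsets of $\{1,\dots,I\}$ that covers all classes. We call its members *groups*. Let $\mathcal V(\mathcal H)$ be the set of functions
$$v(x)=\sum_{H\in\mathcal H}v_H(x_H),$$
where each $v_H$ is an arbitrary function of the queue lengths in $H$. The grouped Lagrangian value functions of BH have this form, with $\mathcal H$ a partition. So does their myopic approximation.

The *order* of $\mathcal H$ is the largest $k$ such that every set of $k$ classes is contained in some group. Thus $1\le k\le I-1$, and every partition has order one.

Let $A_n(\mathcal H)$ be the largest value of $v(0)$ over subsolutions in $\mathcal V(\mathcal H)$. This is the approximate linear programming bound. Let $R_n(\mathcal H)$ be the supremum of all relaxation bounds generated by functions in $\mathcal V(\mathcal H)$. By (1), $0\le A_n\le R_n$. Finally, define
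$$\Gamma_k=\sup\big\{F(0):\ F\text{ is a polynomial},\ \deg F\le k,\ F'(0)\ge0,\ \mathcal LF+h\ge0\text{ on }[0,\infty)\big\}.\tag{5}$$

**Theorem 4.1 (Best Bound from a Family of Groups).** *Suppose Assumption 2.1 holds and $\mathcal H$ has order $k$. Then:*

*(i) $\limsup_nR_n(\mathcal H)\le\Gamma_k$.*

*(ii) If the buffers are long, $\lim_nA_n(\mathcal H)=\lim_nR_n(\mathcal H)=\Gamma_k$.*

*Proof.* Choose relaxation bounds, generated by $v_n\in\mathcal V(\mathcal H)$, that converge along a subsequence to $\limsup_nR_n$. Let $F$ be given by Theorem 3.1.

There is a set $J$ of $k+1$ classes that lies in no group. Each summand of $v_n+b_n$ is therefore independent of some coordinate in $J$, and so the distributional derivative $\prod_{i\in J}\partial_i$ annihilates $v_n+b_n$. Passing to the limit,
$$0=\Big(\prod_{i\in J}\partial_i\Big)(F\circ W)=\Big(\prod_{i\in J}\nu_i^{-1}\Big)F^{(k+1)}\circ W .$$
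Hence $F$ is a polynomial of degree at most $k$. By (4), it is feasible in (5), which proves (i).

Each monomial of degree at most $k$ involves at most $k$ classes and so belongs to $\mathcal V(\mathcal H)$. Part (ii) now follows from (i) and Proposition 3.1(ii). □

Part (ii) shows that the improvement guarantee of BH (Prop. 4.1) is asymptotically an equality when it is applied to the best subsolution in $\mathcal V(\mathcal H)$. It also shows that the size of the groups is a poor guide to their strength. The two groups $\{1,\dots,I-1\}$ and $\{2,\dots,I\}$ have order one, so in the limit they do no better than singletons.

## 5. Examples

The ratio $\Gamma_k/\Gamma^\star$ is an upper bound on the limiting fraction of the optimal cost that groups of order $k$ can certify. With long buffers it is exactly that fraction. We evaluate it for three families of costs, taking all coefficients $c_i$ to be positive.

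### 5.1. Quadratic Costs

**Proposition 5.1.** *For any costs, $\Gamma_1\le h(\theta^+)$. If $C(z)=\sum_ic_iz_i^2$, so that $h(w)=\kappa w^2$ for some $\kappa>0$, then $\Gamma^\star=2\kappa/\gamma^2$ and*
$$\Gamma_1=\kappa(\theta^+)^2,\qquad\Gamma_2=\begin{cases}\kappa\big(\theta+\sqrt{\theta^2+2\sigma}\big)^2,&\theta\le0,\\[2pt]2\kappa(\sigma+\theta^2),&\theta\ge0.\end{cases}$$
*In this case $\Gamma_1<\Gamma^\star/2<\Gamma_2$ for every $\theta$.*

| $\theta/\sqrt\sigma$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Any partition ($k=1$) | 0% | 0% | 0% | 19% | 34% |
| All pairs ($k=2$) | 59% | 70% | 100% | 76% | 86% |

Table 1: The ratio $\Gamma_k/\Gamma^\star$ for quadratic costs, from Proposition 5.1.

### 5.2. Linear Costs

For $k\ge1$, let $m=\lfloor(k-1)/2\rfloor$. Let $r_k$ be the squared spectral norm of the lower triangular matrix
$$M_{ji}=\sqrt{\frac{i+1}{j+1}}\binom{j+1}{i+1}2^{\,j-i},\qquad0\le i\le j\le m .$$

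**Proposition 5.2.** *If $C(z)=\sum_ic_iz_i$ and $\theta=0$, then*
$$\frac{\Gamma_k}{\Gamma^\star}=\frac{r_k-1}{r_k+1}=1-\Theta\big(\sqrt k\,3^{-k}\big).$$
*The ratio is $0$ for $k=1,2$, is $\sqrt{2/3}$ for $k=3,4$, and is $\sqrt{20/21}$ for $k=5,6$.*

Thus even with linear costs, no family of proper groups gives an asymptotically tight bound at load one. The gap does fall quickly with the order, and it does not depend on the number of classes.

### 5.3. Steep Convex Costs

No such guarantee holds uniformly over convex costs.

**Proposition 5.3.** *For any costs, $\Gamma_k\le\max\{h(w):0\le w\le(2k+2)/\gamma\}$. Consequently, for every $\theta$:*

*(i) If $C(z)=\sum_ic_iz_i^s$ for a positive integer $s$, then $\Gamma_k/\Gamma^\star\le(2k+2)^s/s!$. For $s=6I$, this gives $\Gamma_{I-1}/\Gamma^\star<0.56^I$.*

*(ii) If $C(z)=\sum_ic_i(z_i-b)^+$ with $b\sum_i\nu_i^{-1}\ge2I/\gamma$, then $\Gamma_{I-1}=0<\Gamma^\star$.*

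In case (ii), the generating function may be any sum of functions that each omit one class, and the resulting relaxation bounds still certify a vanishing fraction of the optimal cost.

## 6. Conclusion

Under Assumption 2.1, the limiting quality of a relaxation bound is capped by how well its generating function represents a function of workload. Groups of order $k$ can represent only polynomials of degree $k$, and the information relaxations studied here do not make up the difference. Near critical load, this favors small overlapping groups over large disjoint ones. It also favors using the workload directly, as in formula (11) below.

Several questions remain. We have not obtained a rate of convergence in Theorem 4.1. We have also not treated buffers of order $n$, time-dependent generating functions, or relaxations on an enlarged state space, such as those that reveal individual service requirements. Networks with several bottlenecks are a natural next case, since the workload is then a vector.

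## References

Adelman, D., A.J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56(3) 712-727.

Balseiro, S.R., D.B. Brown. 2019. Approximations to stochastic dynamic programs via information relaxation duality. *Operations Research* 67(2) 577-597.

Barles, G., B. Perthame. 1988. Exit time problems in optimal control and vanishing viscosity method. *SIAM Journal on Control and Optimization* 26(5) 1133-1148.

Bertsimas, D., J. Niño-Mora. 2000. Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Operations Research* 48(1) 80-90.

Bertsimas, D., I.C. Paschalidis, J.N. Tsitsiklis. 1994. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability* 4(1) 43-75.

Brown, D.B., M.B. Haugh. 2017. Information relaxation bounds for infinite horizon Markov decision processes. *Operations Research* 65(5) 1355-1379. Section and result numbers refer to the version of April 1, 2016.

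Brown, D.B., J.E. Smith. 2022. Information relaxations and duality in stochastic dynamic programs: A review and tutorial. *Foundations and Trends in Optimization* 5(3) 246-339.

Brown, D.B., J.E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4) 785-801.

Brown, D.B., J. Zhang. 2023. On the strength of relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, doi:10.1287/opre.2022.2287.

Chen, N., P. Glasserman. 2007. Additive and multiplicative duals for American option pricing. *Finance and Stochastics* 11 153-179.

Chen, N., X. Ma, Y. Liu, W. Yu. 2020. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

de Farias, D.P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* 51(6) 850-865.

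Desai, V.V., V.F. Farias, C.C. Moallemi. 2011. Bounds for Markov decision processes. In *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control* (F.L. Lewis, D. Liu, eds.). IEEE Press.

Evans, L.C. 1989. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh A* 111 359-375.

Guha, S., K. Munagala, P. Shi. 2010. Approximation algorithms for restless bandit problems. *Journal of the ACM* 58(1). arXiv:0711.3861.

Harrison, J.M., J.A. Van Mieghem. 1997. Dynamic control of Brownian networks: State space collapse and equivalent workload formulations. *Annals of Applied Probability* 7(3) 747-771.

Hörmander, L. 1990. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kumar, S., P.R. Kumar. 1994. Performance bounds for queueing networks and scheduling policies. *IEEE Transactions on Automatic Control* 39(8) 1600-1611.

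Meyn, S.P. 2003. Sequencing and routing in multiclass queueing networks. Part II: Workload relaxations. *SIAM Journal on Control and Optimization* 42(1) 178-217.

Rogers, L.C.G. 2007. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization* 46 1116-1132.

Schwerer, E. 2001. A linear programming approach to the steady-state analysis of reflected Brownian motion. *Stochastic Models* 17(3) 341-368.

Szegő, G. 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van Mieghem, J.A. 1995. Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. *Annals of Applied Probability* 5(3) 809-833.

Ye, F., H. Zhu, E. Zhou. 2014. Weakly coupled dynamic program: Information and Lagrangian relaxations. arXiv:1405.3363.

## A. Proofs

### A.1. Preliminaries

Throughout, $K$ denotes a positive constant that is independent of $n$ and may change from line to line. Inequalities are asserted for large $n$. We let $e_i$ be the $i$th unit vector and $W^n(x)=\sum_ix_i/\nu_i^n$. The scaled slack is
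$$S_av(x)=\frac{g_v(x,a)}{1-\delta}=C^n(x/n)+n^2(P_a-1)v(x)-v(x).$$

Let $\hat P_a$ be the transition operator with infinite buffers, and let $\Delta$ be the one-period change in $W^n$ under $\hat P_a$. Then $\Delta$ is bounded and $\mathbb E[\Delta^2]\ge\sigma-o(1)$. Its mean is $\rho^n-1$ if $x\ne0$ and $\rho^n$ if $x=0$.

**Lemma A.1.** *There are $b\in(0,\gamma)$ and $K_1$ such that the cost of every nonanticipative policy from state $x$ is at most $K_1\cosh(bW^n(x)/n)$. The same bound therefore holds for every subsolution.*

*Proof.* Let $w=W^n(x)/n$ and $V(x)=\cosh(bw)$, with $b\le1$. Lost arrivals can only reduce $V$, so
$$n^2(P_a-1)V\le nb\,\mathbb E[\Delta]\sinh(bw)+Kb^2V\le KbV .$$
Here the first term vanishes at $x=0$, and $n\mathbb E[\Delta]$ is bounded elsewhere. Choose $b<\gamma$ with $Kb\le1/2$, and then $K_1$ with $C^n(x/n)\le K_1V(x)/2$. The slack of $K_1V$ is then nonpositive for every state and action, so $K_1V$ bounds the cost of every policy. □

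**Lemma A.2.** *A distribution $F$ on $(0,\infty)$ with $\mathcal LF+h\ge0$ is a continuous function. Every workload subsolution satisfies $F(0)\le\Gamma^\star$, with equality only if $F=F^\star$.*

*Proof.* Let $G=F-F^\star$, so that $\mathcal LG\ge0$. Put $\zeta=e^{(\gamma+\gamma')w}$ and $\tilde G(\zeta)=e^{\gamma'w}G(w)$. Then $\tilde G''$ equals $\mathcal LG$ times a smooth positive function. So $\tilde G$ is convex on $(1,\infty)$, which proves continuity.

If $F$ is a workload subsolution, the last condition in (4) gives $\limsup_{\zeta\to\infty}\tilde G(\zeta)/\zeta\le0$. Hence $\tilde G$ is nonincreasing. The middle condition in (4) then gives
$$\gamma'G(0)\le(\gamma+\gamma')\tilde G'(1+)\le0 .$$
If $G(0)=0$, then $\tilde G'(1+)=0$. Being convex and nonincreasing, $\tilde G$ is then identically zero. □

### A.2. Limits of Subsolutions

**Proposition A.1.** *Let $U_n$ be subsolutions with $\liminf U_n(0)\ge L>-\infty$ along a subsequence. Along a further subsequence:*

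*(i) $U_n\to F\circ W$ in $L^1_{\rm loc}(O)$, where $F$ is a workload subsolution with $F(0)\ge L$.*

*(ii) $\max_aS_aU_n$ is bounded in $L^1$ on each compact subset of $O$.*

*Proof.* Along any subsequence, define the upper relaxed limit
$$\bar U(z)=\limsup_{n\to\infty,\ x/n\to z}U_n(x),\qquad z\in\mathbb R^I_+ .$$
This function is upper semicontinuous. It satisfies $\bar U(0)\ge L$ and, by Lemma A.1, $\bar U\le K_1\cosh(bW)$. Steps 1 and 2 hold for every subsequence.

Each argument below takes place in a region where $x/n$ is bounded. We let $M$ be a constant that exceeds both $C^n$ and $U_n$ by at least one on that region. No buffer is reached there when $n$ is large. For a policy and a finite stopping time $T$ that keep the state in the region, the subsolution property gives
$$M-U_n(x_0)\ge\mathbb E\big[\delta^T(M-U_n(x_T))\big].\tag{6}$$

*Step 1: $\bar U$ depends only on workload.* Let $W(z)=W(z')$. Start from states $x_0$ with $x_0/n\to z$, and set $x'=\lfloor nz'\rfloor$. In each period, serve a class with $x_i>x_i'$. Stop at the first time $T$ at which
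$$x_T\le x',\qquad\text{or}\qquad x_T\ge x',\qquad\text{or}\qquad|W^n(x_T)-W^n(x_0)|\ge n^{3/4},$$
where the first two inequalities are componentwise.

Before $T$, one class is strictly above its target and another is strictly below. The excess $\sum_i(x_i-x_i')^+/\nu_i^n$ therefore has drift at most $\rho^n-1-\min_l\lambda_l^n/\nu_l^n\le-1/K$. Hence $\mathbb E[T]=O(n)$, and $\delta^T\to1$ in probability.

Up to time $T$, the process $W^n(x_t)-(\rho^n-1)t$ is a martingale with bounded increments. Thus $\mathbb E|W^n(x_T)-W^n(x_0)|=O(\sqrt n)$, and the third stopping condition has vanishing probability. When it fails, $x_T$ and $x'$ are ordered componentwise and their workloads differ by $o(n)$, so $|x_T-x'|=o(n)$.

Now (6) gives $\bar U(z)\le\bar U(z')$. By symmetry, $\bar U=\bar F\circ W$ for an upper semicontinuous function $\bar F$.

*Step 2: Behavior at zero workload.* Start from $x_0=o(n)$, use any policy, and stop at the first time $T$ with $W^n(x_T)\ge n\epsilon$. For small $\epsilon$, the drift $2W^n\mathbb E[\Delta]+\mathbb E[\Delta^2]$ of $(W^n)^2$ is at least $\sigma/2$ before $T$. Hence
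$$\limsup\mathbb E[1-\delta^T]\le\limsup\,(1-\delta)\mathbb E[T]\le2\epsilon^2/\sigma .$$
By (6), $M-\bar F(0)\ge(1-2\epsilon^2/\sigma)(M-\bar F(\epsilon))$. Since $\bar F(0)\ge L$, we obtain
$$\bar F(\epsilon)\ge\bar F(0)-K\epsilon^2\qquad\text{for small }\epsilon>0.\tag{7}$$

*Step 3: Weak compactness.* In states with $1\le x_i<B_i^n$ for all $i$, average the slacks with weights $\pi_i=\lambda_i^n/(\nu_i^n\rho^n)$. This gives
$$0\le\sum_i\pi_iS_iU_n=C^n+\mathcal A_nU_n-U_n,\tag{8}$$
where
$$\mathcal A_nU(x)=n^2\sum_i\lambda_i^n\Big[U(x+e_i)-U(x)+\frac{U(x-e_i)-U(x)}{\rho^n}\Big].$$

The operator $\mathcal A_n$ generates a process $X_t$ made of $I$ independent continuous-time random walks. Fix an integer $R$ and let $N=Rn$. Let $k_t^n(x,y)$ be the transition kernel of $X_t$, killed when a coordinate reaches $0$ or $N$. By (8), $e^{-t}(M-U_n(X_t))$ is a nonnegative supermartingale until the killing time. Therefore
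$$M-U_n(x)\ge e^{-t}\sum_yk_t^n(x,y)\big(M-U_n(y)\big).\tag{9}$$

The kernel is a product over coordinates. With $r_+=n^2\lambda_i^n$ and $r_-=r_+/\rho^n$, the $i$th factor is
$$(\rho^n)^{(y_i-x_i)/2}\,\frac2N\sum_{j=1}^{N-1}e^{-t\left(r_++r_--2\sqrt{r_+r_-}\cos(\pi j/N)\right)}\sin\frac{\pi jx_i}N\,\sin\frac{\pi jy_i}N .$$
The $j$th decay rate converges as $n\to\infty$ and is at least $j^2/K$. So for fixed $t>0$, the function $n^Ik_t^n(\lfloor nz\rfloor,\lfloor nz'\rfloor)$ converges uniformly to the transition density $k_t(z,z')$ of a Brownian motion killed on leaving $(0,R)^I$. This Brownian motion has generator
$$\mathcal A=\sum_i\lambda_i(\partial_i^2+\theta\partial_i),$$
and its density is continuous and strictly positive in the open box.

By (7), there is a point $z^0\in O$ with $\bar U(z^0)>-\infty$. Pass to a subsequence with states $y^n$ such that $y^n/n\to z^0$ and $U_n(y^n)$ is bounded below. Apply (9) at $y^n$ with $t=1$ and with $R$ arbitrarily large. This shows that $U_n$ is bounded in $L^1$ on each compact subset of $O$. Along a further subsequence, $U_n$ therefore converges weakly to a locally finite signed measure $U_\infty$ on $O$. From now on, $\bar U$ and $\bar F$ refer to this subsequence.

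*Step 4: The weak limit.* Test (8) against a nonnegative $\phi\in C_c^\infty(O)$ and sum by parts. The result converges to $\langle C+\mathcal AU_\infty-U_\infty,\phi\rangle$. Each $S_iU_n$ is nonnegative and the $\pi_i$ are bounded away from zero, so (ii) follows. We also obtain $C+\mathcal AU_\infty-U_\infty\ge0$.

By (ii), $n^{-1}(S_iU_n-S_jU_n)\to0$ in $L^1_{\rm loc}(O)$. On the other hand, this expression equals
$$n\nu_i^n\big[U_n(x-e_i)-U_n(x)\big]-n\nu_j^n\big[U_n(x-e_j)-U_n(x)\big],$$
which converges in distributions to $(\nu_j\partial_j-\nu_i\partial_i)U_\infty$. The vectors $\nu_je_j-\nu_ie_i$ span the kernel of $W$, and the level sets of $W$ in $O$ are open simplices. Hence $U_\infty=F\circ W$ for a distribution $F$ on $(0,\infty)$.

Since $\sum_i\lambda_i/\nu_i=1$, the inequality above becomes $(\mathcal LF)\circ W\ge-C$ on $O$. Given $w>0$ and $\epsilon>0$, there is a point of $O$ with workload $w$ near which $C<h\circ W+\epsilon$. Thus $\mathcal LF+h\ge-\epsilon$ near every $w>0$, and hence on $(0,\infty)$. Letting $\epsilon\downarrow0$ gives $\mathcal LF+h\ge0$. By Lemma A.2, $F$ is continuous on $(0,\infty)$.

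*Step 5: The two limits agree.* Weak convergence and the continuity of $F$ give $F\circ W\le\bar U$ on $O$. For the reverse inequality, fix $z\in O$ and a box $(0,R)^I$ containing it. Let $0\le\psi\le1$ be a continuous function, compactly supported in the box, that equals one near $z$. Insert $\psi$ on the right side of (9) and pass to the limit:
$$M-\bar U(z)\ge e^{-t}\int k_t(z,z')\,\psi(z')\big(M-F(W(z'))\big)\,dz' .$$
Letting $t\downarrow0$ gives $\bar U(z)\le F(W(z))$. So $F=\bar F$ on $(0,\infty)$.

Set $F(0)=\bar F(0)\ge L$. Upper semicontinuity and (7) give continuity at zero and the middle condition in (4). Lemma A.1 gives the last condition. Finally, $\bar U=F\circ W$ implies that $(U_n-F\circ W)^+\to0$ locally uniformly. Together with weak convergence, this proves convergence in $L^1_{\rm loc}(O)$. □

### A.3. Proofs of Proposition 2.1 and Theorem 3.1

**Proof of Proposition 2.1.** Let $\alpha$ be the policy that selects a feasible action uniformly at random. Let $P$ be its transition matrix, $v_\alpha$ its cost, and $\bar g(x)$ the average of $g_v(x,a)$ over feasible actions. We define a substochastic matrix $\tilde P\le P$ and a policy in (1) as follows.

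- In the uncontrolled case, let $\tilde P(x,y)=\min_ap(y|x,a)$. The policy chooses $a_t$ to minimize $p(x_{t+1}|x_t,a)$, with any choice in the last period.
- In the partially controlled case, obtain $\tilde P$ from $P$ by deleting the suppressed departures. The policy is $\alpha$. Its randomization is harmless, since an infimum is at most an average.

In both cases, $\mathbb E[\Phi_t;\,t<\tau,\,x_t=x]\le\delta^t\tilde P^t(0,x)$. Define $G(x)=\sum_t\delta^tP^t(0,x)$, and define $\tilde G$ likewise. Decomposing paths at their last visit to $0$ and using $\tilde P\le P$ gives $\tilde G(x)/\tilde G(0)\le G(x)/G(0)$. Since $0\le g_v(x,a)\le I\bar g(x)$,
$$L-v(0)\le I\sum_x\tilde G(x)\bar g(x)\le I\,\frac{\tilde G(0)}{G(0)}\sum_xG(x)\bar g(x)=I\,\frac{\tilde G(0)}{G(0)}\big(v_\alpha(0)-v(0)\big).\tag{10}$$
By Lemma A.1, $v_\alpha(0)\le K_1$. It remains to bound $\tilde G(0)$ from above and $G(0)$ from below.

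In the partially controlled case, label a suppressed class as class 1. In either case, the chain $\tilde P$ cannot return to $0$ from $e_1+e_2$. Indeed, in the uncontrolled case it has no departures once two classes are present. Hence $\tilde G(0)\le1/(\lambda_1^n\lambda_2^n)$.

Next let $\psi(x)=\exp(-\beta W^n(x)/n)$, where $\beta>0$ satisfies $\sigma\beta^2/2-\theta\beta>1$. Lost arrivals can only increase $\psi$. For $x\neq0$, Taylor expansion gives
$$n^2(P-1)\psi\ge\big(\sigma\beta^2/2-\theta\beta-o(1)\big)\psi\ge\psi,$$
which is equivalent to $\psi-\delta P\psi\le0$. At $x=0$, we have $\psi-\delta P\psi\le K/n$. Therefore
$$1=\psi(0)=\sum_xG(x)(\psi-\delta P\psi)(x)\le KG(0)/n .$$
Substituting these two estimates in (10) completes the proof. □

The next lemma is the only place where we use $I\ge3$ and unequal service rates.

**Lemma A.3.** *Let $U$ and $u$ be as in Lemma 2.1 for system $n$. If every coordinate of $x$ is positive, then for every class $i$,*
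$$|u(x)-u(x-e_i)|\le Kn^{-2}\max_aS_aU(x).$$

*Proof.* Choose $j$ with $\nu_j\ne\nu_i$. For $a\in\{i,j\}$, let $\beta_a=u(x-e_a)-u(x)$, and let $\mu_a$ be the distribution of $u(Y)-u(x)$ under action $a$. We bound $|\beta_i|$ and $|\beta_j|$ together. The arrival probabilities do not depend on the action, so
$$Q(t):=\mu_i(t,\infty)-\mu_j(t,\infty)=\nu_i^n\chi_i(t)-\nu_j^n\chi_j(t),\qquad\chi_a(t)=\mathbb 1\{\beta_a>t\}-\mathbb 1\{0>t\}.$$

Let $m$ be the mean of $\mu_i$ minus the mean of $\mu_j$. Exchanging $i$ and $j$ if necessary, assume $m\ge0$. The Wasserstein distance on the line is the $L^1$ distance between distribution functions. Hence
$$d:=d_1\big(D(x,i),D(x,j)\big)=\int\big|Q(t)-\mu_j(t-m,t]\big|\,dt .$$

For $0\le t<m$, we have $Q(t)\le\nu_i^n$, while
$$\mu_j(t-m,t]\ge p(x|x,j)\ge\sum_{l\ne j}\nu_l^n .$$
On this interval the integrand is at least $\sum_{l\ne i,j}\nu_l^n\ge1/K$. Thus $m\le Kd$. Since $\int\mu_j(t-m,t]\,dt=m$, it follows that $\int|Q|\le d+m\le Kd$.

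Wherever $\chi_i$ or $\chi_j$ is nonzero, $|Q|\ge\min\{\nu_i^n,\nu_j^n,|\nu_i^n-\nu_j^n|\}\ge1/K$. Therefore $\max\{|\beta_i|,|\beta_j|\}\le Kd$. Lemma 2.1(ii) and $(1-\delta)/\delta=n^{-2}$ complete the proof. □

**Proof of Theorem 3.1.** Passing to a subsequence, we may assume that all the bounds are of one type.

For uncontrolled or partially controlled bounds, Proposition 2.1 gives $\liminf v_n(0)\ge L$. The $v_n$ are subsolutions, so Proposition A.1 gives the result with $b_n=0$.

For controlled bounds, let $U_n=v_n+u_n$ be given by Lemma 2.1. Then $U_n(0)\ge L_n$, so Proposition A.1 applies to $U_n$. On a lattice box $\Lambda$ with sides of length $O(n)$, the discrete Poincaré inequality states that
$$\sum_{x\in\Lambda}|u_n(x)-\bar u_\Lambda|\le Kn\sum_{x\in\Lambda}\sum_i|u_n(x)-u_n(x-e_i)|,$$
where $\bar u_\Lambda$ is the average over $\Lambda$. (This follows by averaging over one coordinate at a time.)

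By Lemma A.3 and Proposition A.1(ii), on any fixed compact box in $O$, the $L^1$ distance from $u_n$ to its average is therefore $O(1/n)$. Let $b_n$ be the average of $u_n$ over $[1,2]^I$. The average over any larger fixed box differs from $b_n$ by $O(1/n)$. Hence $u_n-b_n\to0$ in $L^1_{\rm loc}(O)$, and
$$v_n+b_n=U_n-(u_n-b_n)\to F\circ W .\qquad\square$$

### A.4. Constructing Subsolutions

**Lemma A.4.** *Let $F$ be smooth with $F'(0)>0$. Suppose that, for some $d\ge0$ and $\eta>0$,*
$$\mathcal LF+h\ge\eta(1+w)^d\qquad\text{and}\qquad|F^{(j)}(w)|\le K(1+w)^{d-j},\quad1\le j\le4 .$$
*Suppose also that $F$ is eventually constant or that the buffers are long. Then for large $n$ the function*
$$v_n(x)=F(w)+\frac{F''(w)\,y}{2n},\qquad w=\frac1n\sum_i\frac{x_i}{\nu_i^n},\quad y=\frac1n\sum_i\frac{x_i}{(\nu_i^n)^2},\tag{11}$$
*is a subsolution, and $v_n(0)=F(0)$.*

*Proof.* Under $\hat P_a$, one period changes $(w,y)$ by $(\Delta,\Delta')/n$. The sum $\Delta^2+\Delta'$ equals $2/(\nu_j^n)^2$ on a class $j$ arrival and is zero otherwise. Its mean therefore tends to $2\sigma$ under every action. This is the purpose of the second term in (11).

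Since $y\le Kw$, Taylor expansion gives
$$n^2(\hat P_a-1)v_n=n\mathbb E[\Delta]F'+\tfrac12\mathbb E[\Delta^2+\Delta']F''+\tfrac12\mathbb E[\Delta]\,yF'''+O(n^{-1})(1+w)^d .$$
At $x=0$, the scaled slack is $n\rho^nF'(0)+O(1)$, which is positive. For $x\ne0$, uniformly in $x$ and $a$,
$$n^2(\hat P_a-1)v_n-v_n=\mathcal LF(w)+o(1)(1+w)^d .$$
Also $W(x/n)=(1+o(1))w$ and $|(\mathcal LF)'|\le K(1+w)^{d-1}$, so
$$C^n(x/n)\ge h(W(x/n))\ge-\mathcal LF(w)+(\eta-o(1))(1+w)^d .$$
With $\hat P_a$ in place of $P_a$, the scaled slack is thus at least $(\eta-o(1))(1+w)^d$.

The two operators differ only at states with a full buffer, where $w\ge\min_iB_i^n/n\to\infty$. If $F$ is eventually constant, they agree on $v_n$ there. Otherwise, the change in the scaled slack is at most
$$Kn(1+w)^{d-1}\le K\frac{n^2}{\min_iB_i^n}(1+w)^d,$$
which is negligible for long buffers. □

**Proof of Proposition 3.1.** (i) Choose a smooth, compactly supported $\tilde h$ with $0\le\tilde h\le h$ such that the function $\tilde F$ obtained from (3) has $\tilde F(0)\ge\Gamma^\star-\epsilon/2$. For large $w$, $\tilde F$ is a multiple of $e^{-\gamma'w}$. Let $\chi$ be a smooth, compactly supported function equal to one on $[0,1]$, and set
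$$F(w)=\chi(w/R)\big(\tilde F(w)+\epsilon'w\big)-\epsilon/2 .$$
Taking $R$ large and then $\epsilon'>0$ small gives $\mathcal LF+h\ge\epsilon/4$ and $F'(0)>0$. Lemma A.4 applies with $d=0$.

(ii) A constant $F$ is itself a subsolution of the queue, so let $F$ have degree $d\ge1$. For $0<\epsilon_1\le1/2$ and $\epsilon_2>0$, set $F_1=(1-\epsilon_1)F-\epsilon_1+\epsilon_2w$. Both $h$ and $\mathcal LF+h$ are nonnegative, so their sum is at least $|\mathcal LF|$. Hence
$$\mathcal LF_1+h\ge\epsilon_1(1+|\mathcal LF|)-\epsilon_2(|\theta|+w).$$
The polynomial $\mathcal LF$ has degree exactly $d$. For small $\epsilon_2$, the right side is therefore at least $\eta(1+w)^d$ for some $\eta>0$. Lemma A.4 applies to $F_1$, and (11) is then a polynomial in $x$ of degree at most $d$. Taking $\epsilon_1$ small completes the proof. □

**Proof of Corollary 3.1.** Proposition 3.1(i) gives $\liminf v_n^\star(0)\ge\Gamma^\star$. Proposition A.1, applied to $U_n=v_n^\star$, and Lemma A.2 give $\limsup v_n^\star(0)\le\Gamma^\star$. By the equality case of Lemma A.2, every subsequence has a further subsequence along which $v_n^\star\to F^\star\circ W$. So the whole sequence converges to this limit.

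Now suppose $L_n\to\Gamma^\star$. Choose $b_n$ so that $v_n+b_n$ and $F^\star\circ W$ have the same average on $[1,2]^I$. The same subsequence argument, with Theorem 3.1 in place of Proposition A.1, gives $v_n+b_n\to F^\star\circ W$. □

### A.5. Derivations for the Examples

**Proof of Proposition 5.1.** Let $F=f_0+f_1w+f_2w^2$ be feasible in (5). Then $f_1\ge0$ and
$$f_0+f_1(w-\theta)+f_2(w^2-2\theta w-2\sigma)\le h(w)\qquad\text{for all }w\ge0.\tag{12}$$
If $f_2=0$, taking $w=\theta^+$ gives $\Gamma_1\le h(\theta^+)$.

Now let $h=\kappa w^2$. The bound on $\Gamma_1$ is attained by $F=0$ if $\theta\le0$, and by $F=\kappa(\theta^2+2\theta w)$ if $\theta>0$.

For $k=2$ and $\theta\ge0$, letting $w\to\infty$ in (12) gives $f_2\le\kappa$. Taking $w=\theta$ then gives $f_0\le2\kappa(\sigma+\theta^2)$. This value is attained by $F=\kappa(w^2+2\theta w+2\sigma+2\theta^2)$.

For $k=2$ and $\theta\le0$, let $m=\theta+\sqrt{\theta^2+2\sigma}$. At $w=m$, the coefficient of $f_2$ in (12) vanishes and that of $f_1$ is positive, so $f_0\le\kappa m^2$. This value is attained by $F=\kappa(m^2+aw^2)$ with $a=m/(m-\theta)\le1$, because then $\mathcal LF+h=\kappa(1-a)(w-m)^2$.

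Finally, let $t=\theta\gamma=1-\sigma\gamma^2<1$. Then $\Gamma_1/\Gamma^\star=(t^+)^2/2<1/2$. For $\theta\ge0$, we have $\Gamma_2/\Gamma^\star=1-t+t^2\ge3/4$. For $\theta\le0$,
$$\frac{\Gamma_2}{\Gamma^\star}=\frac12\left(\frac{\sqrt{\theta^2+4\sigma}-\theta}{\sqrt{\theta^2+2\sigma}-\theta}\right)^2>\frac12 .\qquad\square$$

**Proof of Proposition 5.2.** After rescaling workload and cost, we may assume $\sigma=1$ and $h(w)=w$, so that $\Gamma^\star=1$. The map $F\mapsto Q=w+F''-F$ is a bijection on polynomials of degree at most $k$. Integration by parts gives
$$a(Q):=\int_0^\infty Q(w)e^{-w}dw=1-F'(0)-F(0),$$
$$b(Q):=-\int_0^\infty Q(-w)e^{-w}dw=1-F'(0)+F(0).$$
So (5) asks us to maximize $(b-a)/2$ subject to $a+b\le2$ and $Q\ge0$ on $[0,\infty)$. By homogeneity, the optimal value is $(r-1)/(r+1)$, where $r$ is the maximum of $b/a$ over nonzero $Q\ge0$. The choice $Q=w$ shows that $r\ge1$.

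A polynomial of degree at most $k$ that is nonnegative on $[0,\infty)$ is a sum of terms $P^2$ and $wP^2$, each of degree at most $k$ (Szegő 1975, §1.21). Terms of the first kind have $b\le0$. Hence
$$r=\max_{\deg P\le m}\frac{\int_0^\infty P(-w)^2\,we^{-w}dw}{\int_0^\infty P(w)^2\,we^{-w}dw}.$$

The Laguerre polynomials $L_j^{(1)}$ are orthogonal for the weight $we^{-w}$ and have squared norm $j+1$. Their generating function is $(1-t)^{-2}e^{-wt/(1-t)}$. Substituting $-t/(1-2t)$ for $t$ and comparing coefficients gives
$$L_j^{(1)}(-w)=\sum_{i\le j}(-1)^i\binom{j+1}{i+1}2^{\,j-i}L_i^{(1)}(w).$$
In the orthonormal basis, the reflection $P(w)\mapsto P(-w)$ thus has entries $(-1)^iM_{ji}$. It follows that $r=r_k$.

The reflection is an involution, so the singular values of $M$ are closed under taking reciprocals. For $m=0$, we have $r=1$. For $m=1$ and $m=2$, the squared entries of $M$ sum to $10$ and $83$, so $r+1/r$ equals $10$ and $82$. This gives the stated values.

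For the rate, let $N=j+1$, and let $\beta_l$ be the binomial probabilities with parameters $N$ and $1/3$. The squared norm of row $j$ of $M$ is
$$9^N\sum_l\frac lN\,\beta_l^2=\Theta\big(9^N/\sqrt N\big)$$
by Stirling's formula. The number $r_k$ lies between the squared norm of the last row and the sum of the squared norms of all rows. Both are $\Theta(3^k/\sqrt k)$, and the relative gap is $2/(r_k+1)$. □

**Proof of Proposition 5.3.** If $F$ is feasible in (5), integration by parts gives
$$\int_0^\infty\gamma e^{-\gamma w}(-\mathcal LF)(w)\,dw=F(0)+\sigma\gamma F'(0)\ge F(0).$$
Gauss–Laguerre quadrature with $N=\lfloor k/2\rfloor+1$ nodes evaluates this integral exactly, with positive weights that sum to one (Szegő 1975, §3.4). The nodes are $1/\gamma$ times the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2N-1$ and off-diagonal $1,\dots,N-1$. By Gershgorin's theorem, these eigenvalues are at most $4N-2\le2k+2$. The nodes are positive and $-\mathcal LF\le h$ at each of them, which proves the general bound.

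In case (i), $h(w)=\kappa w^s$ for some $\kappa>0$, and $\Gamma^\star=\kappa\,s!/\gamma^s$. For $s=6I$ and $k=I-1$, the inequality $s!\ge(s/e)^s$ bounds the ratio by $(e/3)^{6I}<0.56^I$.

In case (ii), $h$ vanishes on $[0,2I/\gamma]$ and is positive for large $w$. Since $F=0$ is feasible in (5), $\Gamma_{I-1}=0<\Gamma^\star$. □
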